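# The Exact Strength of Sparse Cutting-planes for Sparse MILPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well cutting-planes with few non-zeros approximate a mixed integer linear program (MILP) with a sparse formulation. The variables are grouped into blocks of size at most $d$, the graph of interactions between blocks lies in a class $\mathcal G$, and the data are arbitrary. For packing problems and every class of bounded expansion, we find the exact worst-case gap of cuts with $d^\kappa$ non-zeros, for non-integer $\kappa>1$ and $d\to\infty$. It is a fractional coloring parameter of $\mathcal G$ that depends only on $\lfloor\kappa\rfloor$. For $T$-stage stochastic programs it equals $\max\{1,T/\lfloor\kappa\rfloor\}$. We then prove, for all classes, that cuts with $d^{O_\epsilon(1)}$ non-zeros always achieve gap $1+\epsilon$ if and only if the class is fractionally treewidth-fragile. In particular, for planar instances the sparsity needed depends neither on the dimension nor on the maximum degree. We give the corresponding characterizations for covering problems and for matrices with arbitrary signs.

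## 1 Introduction

### 1.1 Motivation and goal

MILP solvers favor sparse cuts because dense ones slow down the linear programs. The belief that little is lost when the formulation is itself sparse goes back to Crowder, Johnson and Padberg [4]. For which sparsity patterns is this belief correct?

Dey, Molinaro and Wang [7] made the question precise. They grouped the variables into blocks, recorded in a graph which blocks share a constraint, and bounded the gap of packing problems by a fractional "mixed" chromatic number of this graph. The bound does not depend on the data. They showed that it is tight on stars and cycles for cuts supported on one or two adjacent blocks.

What happens if the cuts may use more blocks? Their bound often does not improve. On large stars, the pattern of two-stage stochastic programs, it approaches 2 for cuts on any fixed number of blocks. So it does not tell us whether cuts of dimension-independent sparsity can close the gap, even for two-stage programs. Our goal is to find the true trade-off between sparsity and strength.

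### 1.2 The nature of the results

Suppose each block has at most $d$ variables. For packing problems, we show that the trade-off is a staircase. The worst-case gap is essentially constant while the number of non-zeros ranges from $O(d^t)$ to $\Omega(d^{t+1})$, and we identify its value on every step. This holds for all classes of bounded expansion, which include all bounded-degree and all proper minor-closed classes. The bound of [7] corresponds to the first step.

We also decide, with no assumption on the class, when polynomially many non-zeros (in $d$) give gap $1+\epsilon$.

| Problem | Polynomially sparse cuts suffice exactly when the class |
|---|---|
| Packing | is fractionally treewidth-fragile |
| Covering | is fractionally treewidth-fragile and has bounded degree |
| Arbitrary matrix | has connected components of bounded size |

The main difficulty is the lower bound for packing. We must build hard instances on an unknown graph of unbounded degree, with blocks whose size is independent of that graph.

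Several earlier works are close to ours. Dey, Molinaro and Wang [6] sparsify valid inequalities at random and obtain additive errors that depend on the dimension. Cifuentes, Dey and Xu [3] close the gap of tree-structured programs using nonlinear redundant constraints.

Fractional fragility was introduced by Dvořák [8]. Romero, Wrochna and Živný [13] and Mezei, Wrochna and Živný [10] show that on fragile classes the Sherali–Adams hierarchy is an approximation scheme for maximization constraint problems. That hierarchy uses additional variables, whereas our cuts live in the original space. A qualitative precedent for our upper bound is the result in [13] that structures of bounded treedepth and bounded signature can be approximated by structures of bounded size. The conjecture in [10] that fragility is necessary for any polynomial-time approximation scheme is not addressed here. Our converse concerns sparse cuts and is unconditional.

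Section 2 contains the definitions and results, Section 3 concluding remarks, and Section 4 all proofs.

## 2 Main results

### 2.1 Notation and basic definitions

For a MILP with rational data, let $P$ be the feasible set, $P^I$ its convex hull, $P^{LP}$ the linear relaxation and $z^I$ the optimal value, which we assume finite. Ratios are taken over instances with $z^I>0$. We write $[n]=\{1,\dots,n\}$, and $\Gamma[v]$ for the closed neighborhood of a vertex or set of vertices. A *weighting* of a graph $G$ is a rational $w\ge0$ with $w(V(G))=1$.

**Definition 1 ($k$-sparse closure).** $P^k$ is the set of points of $P^{LP}$ that satisfy every valid inequality for $P^I$ with at most $k$ non-zero coefficients. The optimal value over $P^k$ is $z^k$.

**Definition 2 (Interaction graph [7]).** Given a partition of the variables into blocks, the *interaction graph* has a vertex for each block. Two blocks are adjacent if some row has non-zeros in both.

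A *class* $\mathcal G$ is a non-empty family of graphs closed under isomorphism and taking subgraphs. A program has *type* $(\mathcal G,d)$ if its interaction graph lies in $\mathcal G$ for some partition into blocks of at most $d$ variables.

We say that *polynomially sparse cuts suffice* on $\mathcal G$ if for every $\epsilon>0$ there is $C$ such that, for all $d\ge2$ and $k=d^C$, the values $z^k$ and $z^I$ are within a factor $1+\epsilon$ for all programs of type $(\mathcal G,d)$.

The *closure* of a rooted forest joins each node to all its ancestors. A graph has *treedepth* at most $t$ if it is a subgraph of the closure of a forest with $t$ levels. Let $\mathcal G_r$ consist of the graphs that can be turned into a member of $\mathcal G$ by subdividing each edge into a path of length at most $r$.

**Definition 3.** A class $\mathcal G$ has *bounded expansion* if each $\mathcal G_r$ has bounded average degree. It is *fragile* if for every $\epsilon>0$ there is $t$ such that every $G\in\mathcal G$ has a random vertex set $X$, containing each vertex with probability at most $\epsilon$, for which $G-X$ always has treedepth at most $t$.

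Dvořák and Sereni [9] proved that classes of bounded treewidth are fragile. Hence replacing treedepth by treewidth gives the same notion, known as *fractional treewidth-fragility*. All proper minor-closed classes are fragile [5].

**Example 4 (Stochastic programs).** In a $T$-stage stochastic program, take one block for each node of the scenario tree. A row involves only a node and its ancestors. So the interaction graph belongs to the class $\mathcal S_T$ of subgraphs of closures of trees with $T$ levels.

### 2.2 Packing problems

Consider
$$\text{(P)}\qquad \max\{c^Tx : Ax\le b,\ x\ge0,\ x_j\in\mathbb Z\ \ \forall j\in\mathcal L\},\qquad A,b,c\ge0 .$$

**Definition 5 (Shallow sets).** Only the empty set is $(0,s)$-shallow. For $t\ge1$, a set $Y\subseteq V(G)$ is *$(t,s)$-shallow* if every component of $G[Y]$ becomes $(t-1,s)$-shallow after removing at most $s$ vertices.

Subsets of shallow sets are shallow. The $(t,1)$-shallow sets are those inducing treedepth at most $t$, and a $(t,s)$-shallow set induces treedepth at most $ts$.

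**Definition 6 (Shallow chromatic numbers).** Let $\eta_{t,s}(G)$ be the minimum of $\sum_Y y_Y$ over non-negative weights on the $(t,s)$-shallow sets with $\sum_{Y\ni v}y_Y\ge1$ for every vertex $v$. Put
$$\eta_t(\mathcal G)=\inf_{s\ge1}\ \sup_{G\in\mathcal G}\ \eta_{t,s}(G).$$

Thus $\mathcal G$ is fragile if and only if $\eta_t(\mathcal G)\to1$ as $t\to\infty$. The number $\eta_{1,s}(G)$ is the bound of [7] for cuts on $s$ blocks.

Let $\operatorname{gap}_{\mathcal G}(d,k)$ be the supremum of $z^k/z^I$ over packing programs of type $(\mathcal G,d)$. The following is our main result.

**Theorem 7 (Exact gap).** *Let $t\ge1$ be an integer and $\epsilon\in(0,1)$.*

1. *Consider a packing program with interaction graph $G$ and blocks of size at most $d$. If $s\ge1$ and $k\ge(\lceil t^2/\epsilon\rceil^3sd)^t$, then*
$$z^k\le(1+\epsilon)\,\eta_{t,s}(G)\,z^I.$$
2. *If $\mathcal G$ has bounded expansion, there is $\alpha>0$ such that, for all sufficiently large $d$,*
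$$\operatorname{gap}_{\mathcal G}(d,\alpha d^{t+1})\ge\eta_t(\mathcal G)-\epsilon .$$
*This holds already for 0-1 programs.*

*Consequently, for every class of bounded expansion and every non-integer $\kappa>1$,*
$$\lim_{d\to\infty}\operatorname{gap}_{\mathcal G}(d,d^\kappa)=\eta_{\lfloor\kappa\rfloor}(\mathcal G).$$

**Corollary 8 (Stochastic programs and trees).** *The limit equals $\max\{1,T/\lfloor\kappa\rfloor\}$ for $\mathcal S_T$, and $1+1/\lfloor\kappa\rfloor$ for forests.*

For two-stage programs, then, $o(d^2)$ non-zeros cannot guarantee a gap below 2. On the other hand, $O_\epsilon(d^2)$ non-zeros give $1+\epsilon$ for any number of scenarios.

**Theorem 9 (When sparse cuts suffice).** *Polynomially sparse cuts suffice for packing programs on $\mathcal G$ if and only if $\mathcal G$ is fragile. Moreover, if $\mathcal G$ has bounded degree and is not fragile, there are fixed $d$ and $\epsilon>0$ with $\operatorname{gap}_{\mathcal G}(d,k)\ge1+\epsilon$ for every $k$.*

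For planar graphs one can take $t=O(\epsilon^{-3}\log(2/\epsilon))$ in Definition 3 [9]. Theorem 7 therefore gives the following.

**Corollary 10 (Planar programs).** *For packing programs with a planar interaction graph, cuts with $(2d/\epsilon)^{O(\epsilon^{-3}\log(2/\epsilon))}$ non-zeros give $z^k\le(1+\epsilon)z^I$.*

### 2.3 Covering problems

Now consider feasible programs
$$\text{(C)}\qquad\min\{c^Tx: Ax\ge b,\ x\ge0,\ x_j\in\mathbb Z\ \ \forall j\in\mathcal L\},\qquad A,b,c\ge0,$$
possibly with upper bounds on the variables. We keep the graph of Definition 2, whereas [7] uses a graph on the rows for this case.

**Theorem 11.**

1. *If $\mathcal G$ is fragile, then for all $d$ and $\epsilon>0$ there is $k$ such that $z^I\le(1+\epsilon)z^k$ for every 0-1 covering program of type $(\mathcal G,d)$.*
2. *Polynomially sparse cuts suffice for covering programs on $\mathcal G$ if and only if $\mathcal G$ is fragile and has bounded degree.*

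### 2.4 Problems with an arbitrary matrix

Finally, allow $A$ and $b$ in (P) to have entries of any sign.

**Theorem 12.** *Polynomially sparse cuts suffice for these programs on $\mathcal G$ if and only if the connected graphs in $\mathcal G$ have bounded size.*

## 3 Conclusions

For packing problems, the strength of sparse cuts is governed by how much of the interaction graph can be made shallow. High degree alone is no obstacle, and bounded degree alone is no guarantee. Each additional level of depth costs a factor of order $d$ in the support.

These are worst-case statements. The constants are large, and the lower-bound instances may have exponentially many rows in $d$. We leave two questions open. Does the formula of Theorem 7 hold without bounded expansion? Does the second statement of Theorem 9 hold without bounded degree?

## 4 Proofs

We use two standard facts throughout.

**Observation 13.** *A point $x\in P^{LP}$ lies in $P^k$ if and only if, for every set $J$ of at most $k$ variables, some random point of $P$ has mean $x$ on $J$. Also, by LP duality,*
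$$1/\eta_{t,s}(G)=\min_{\text{weightings }w}\ \max\{w(Y): Y\text{ is }(t,s)\text{-shallow}\}.$$

### 4.1 Proofs for packing problems

#### 4.1.1 Proof of the first part of Theorem 7

We construct a random sparse cut by sampling a subtree, as in sample average approximation for multistage programs [14]. Put $a=\lceil t^2/\epsilon\rceil\ge2$, $n=sd$ and $m=a^3n$, so that $k\ge m^t$.

**Lemma 14.** *Let $Y$ be $(t,s)$-shallow and $x^*\in P^k$. The variables in the blocks of $Y$ contribute at most $(1+\epsilon)z^I$ to $c^Tx^*$.*

*Proof.* Unfolding Definition 5 gives a rooted forest with at most $t$ levels. Its nodes $u$ carry sets $B_u$ of at most $n$ variables, which partition the variables of $Y$. The blocks met by a row form a clique, so the nodes met by a row lie on one root-leaf path.

Write $c_u,x_u$ for restrictions to $B_u$. Let $z_u=\max_{x\in P}c_u^Tx_u$, and let $W_u$ be the sum of $z_v$ over the subtree of $u$. Nodes on the same level share no row, so solutions supported on them can be added. Hence
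$$\sum_{u\text{ root}}W_u\le t\,z^I.\tag{1}$$
We discard subtrees with $W_u=0$. They contribute nothing to $c^Tx^*$, since $x_j\le0$ is a valid cut for each of their variables with $c_j>0$.

*Discretization.* Given $x\in P$, we round $x_u$ down to a vector $\hat x_u$. Set $\hat x_j=0$ if $z_u=0$ or $c_j=0$. Otherwise put $g=z_u/(an)$ and $i_j=\lfloor c_jx_j/g\rfloor$. Let $\hat x_j$ be the least value, integer if $j\in\mathcal L$, with $c_j\hat x_j\ge i_jg$. Then
$$0\le\hat x_u\le x_u,\qquad c_u^T\hat x_u\ge c_u^Tx_u-z_u/a.\tag{2}$$
Since $\sum_ji_j\le an$, the set $\Sigma_u$ of all possible $\hat x_u$ has size at most $\binom{an+n}{n}\le e^{2an}$. It contains $0$.

Let $\sigma$ be a choice of such vectors for the proper ancestors of $u$ that is feasible when padded with zeros. For multipliers $\lambda\ge0$ on the subtree of $u$, let $f_u(\sigma;\lambda)$ be the maximum of $\sum_v\lambda_vc_v^Tx_v$ over choices $x_v\in\Sigma_v$ in that subtree that are feasible together with $\sigma$. This function is sublinear in $\lambda$. Distinct child subtrees share no row, so
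$$f_u(\sigma;\lambda)=\max_\tau\Big[\lambda_uc_u^T\tau+\sum_{v\text{ child of }u}f_v(\sigma\tau;\lambda)\Big],\tag{3}$$
where $\tau$ ranges over the members of $\Sigma_u$ feasible with $\sigma$.

*Sampling.* Define random multipliers $\lambda^u$ recursively. For a leaf, $\lambda^u$ is the unit vector $e_u$. Otherwise draw children $v_1,\dots,v_m$ independently with probabilities $p_v=W_v/(W_u-z_u)$. Draw independent copies $\lambda^{(i)}$ of $\lambda^{v_i}$, and set
$$\lambda^u=e_u+\frac1m\sum_{i=1}^m\frac{\lambda^{(i)}}{p_{v_i}}.$$
By induction, $\mathbb E\lambda^u=\mathbf 1$ on the subtree, and $\sum_v\lambda^u_vz_v=W_u$ always. The support of $\lambda^u$ has at most $2m^{t-1}$ nodes, and hence at most $m^t$ variables.

We claim that if the subtree of $u$ has $h$ levels, then for every $\sigma$,
$$\mathbb E f_u(\sigma;\lambda^u)\le f_u(\sigma;\mathbf 1)+(h-1)W_u/a.\tag{4}$$
This is clear for a leaf. Otherwise, (3) and sublinearity give
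$$f_u(\sigma;\lambda^u)\le\max_\tau\,[c_u^T\tau+Z_\tau],\qquad Z_\tau=\frac1m\sum_{i=1}^m\frac{f_{v_i}(\sigma\tau;\lambda^{(i)})}{p_{v_i}}.$$
Each $Z_\tau$ is an average of $m$ independent variables with values in $[0,W_u]$. Hoeffding's maximal inequality yields
$$\mathbb E\max_\tau(Z_\tau-\mathbb EZ_\tau)\le W_u\sqrt{\frac{\ln|\Sigma_u|}{2m}}\le \frac{W_u}a .$$
By induction, $\mathbb EZ_\tau\le\sum_vf_v(\sigma\tau;\mathbf 1)+(h-2)W_u/a$. Together with (3), this proves (4).

*The cuts.* For a root $u$ and any outcome of $\lambda^u$, (2) shows that
$$\sum_v\lambda^u_v\,c_v^Tx_v\le f_u(\emptyset;\lambda^u)+W_u/a$$
is valid for $P$. It has at most $k$ non-zeros, so $x^*$ satisfies it. Take expectations and sum over the roots. Different trees share no row, so $\sum_uf_u(\emptyset;\mathbf 1)\le z^I$. By (4) and (1), the contribution of $Y$ is at most $z^I+t^2z^I/a\le(1+\epsilon)z^I$. ∎

We finish as in [7]. Multiply the inequality of Lemma 14 by the optimal weight $y_Y$ from Definition 6 and sum over $Y$. Since $c,x^*\ge0$, this gives $c^Tx^*\le(1+\epsilon)\eta_{t,s}(G)z^I$. ∎

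#### 4.1.2 From labeling problems to packing programs

A *labeling problem* on $G$ gives each vertex a finite set of labels and each edge a set of allowed pairs of labels. A *partial solution* labels a set of vertices, its *domain*, so that every edge inside the domain carries an allowed pair. Let $\operatorname{val}(w)$ be the largest weight of a domain.

The problem is *$(K,p)$-solvable* if, for every set $S$ of at most $K$ vertices, some random partial solution labels each vertex of $S$ with probability at least $p$.

The next lemma extends the affine design construction of [7]. All labels are encoded by distributions with the same mean, so different supports may use unrelated labelings.

**Lemma 15.** *Let $\gamma\in(0,1)$, $q=\lceil16^{1/\gamma}\rceil$, and let $N\ge1/\gamma$ be an integer. Consider a $(K,p)$-solvable labeling problem on $G\in\mathcal G$ with at most $2^N$ labels per vertex, and a weighting $w$. There is a 0-1 packing program of type $(\mathcal G,qN)$ with $c^T\mathbf 1=qN$,*
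$$z^I\le(\operatorname{val}(w)+\gamma)N,\qquad\text{and}\qquad z^k\ge pN\quad\text{for all }k\le\gamma NK.$$

*Proof.* A word $\omega\in\mathbb Z_q^N$ has $q$ *patterns* $\{(i,\omega_i+j):i\in[N]\}$, one for each $j\in\mathbb Z_q$. They partition $[N]\times\mathbb Z_q$. Call two words *close* if a pattern of one shares more than $\gamma N$ elements with a pattern of the other. A given word is close to at most
$$q\cdot2^N\cdot q^{N-\lfloor\gamma N\rfloor-1}\le q^N/2^N$$
words, since $\lfloor\gamma N\rfloor\ge\gamma N/2$. So we can greedily choose $2^N$ words, no two of them close. At each vertex, identify the labels with distinct chosen words.

Give each vertex $v$ a block of binary variables indexed by $[N]\times\mathbb Z_q$, each with objective coefficient $w(v)$. A subset of the block is *small* if it has at most $\gamma N$ elements. It *represents* a label if it is not small and lies in a pattern of that label. The represented label is unique.

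Declare a set of variables feasible if its part in each block is small or represents a label, and the represented labels form a partial solution. Subsets of feasible sets are feasible. Hence feasibility is described by the bounds $x\le\mathbf 1$ and the rows
$$\sum_{j\in F}x_j\le|F|-1,$$
where $F$ runs over the infeasible sets within one block or two adjacent blocks. The bound on $z^I$ is immediate.

It remains to show that $\bar x=(p/q)\mathbf 1$, which has value $pN$, lies in $P^k$. Infeasible sets have at least two elements and $p/q\le1/2$, so $\bar x\in P^{LP}$.

Let $|J|\le k$, and let $S$ be the set of blocks with more than $\gamma N$ variables in $J$. Then $|S|\le K$. Draw a random partial solution for $S$. In each labeled block of $S$, select a uniformly random pattern of its label, and in the other blocks of $S$ select nothing. In blocks outside $S$, select each variable of $J$ with probability $p/q$; these selections are small.

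The selected set is always feasible, and it contains each variable of $J$ with probability at least $p/q$. Since $P^I$ is down-closed, Observation 13 gives $\bar x\in P^k$. ∎

#### 4.1.3 Proof of the second part of Theorem 7

We will design a labeling problem that is nearly solvable on every set of $\Omega(N^t)$ vertices, but whose domains are all nearly shallow.

Given a linear order on $V(G)$, let $\mathrm{WR}^G_r(v)$ be the set of vertices $u$ for which some $v$–$u$ path of length at most $r$ has $u$ as its least vertex. It contains $v$. We use the following theorem on weak coloring numbers.

**Fact A** (Zhu [15]; see also [12]). *If $\mathcal G$ has bounded expansion, then for every $r$ there is $\mu$ such that every $G\in\mathcal G$ has an order with $|\mathrm{WR}^G_r(v)|\le\mu$ for all $v$.*

We begin with a variant of the random partition of Călinescu, Karloff and Rabani [2].

**Lemma 16.** *Suppose each vertex $v$ of a graph $G$ has non-empty finite sets $Q_0(v)\subseteq\dots\subseteq Q_h(v)$, where $Q_j(v')\subseteq Q_{j+1}(v)$ for all adjacent $v,v'$ and $j<h$. Then there are a random set $X$ with $\Pr[v\in X]\le(\ln|Q_h(v)|)/h$, and elements $\phi(v)\in Q_h(v)$ that are constant on each component of $G-X$.*

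*Proof.* Order all elements uniformly at random, and choose $j\in\{0,\dots,h-1\}$ uniformly. Let $\phi(v)$ be the first element of $Q_j(v)$. Put $v$ in $X$ if $\phi(v)$ is not also first in $Q_{j+1}(v)$. Given $j$, this has probability
$$1-\frac{|Q_j(v)|}{|Q_{j+1}(v)|}\le\ln\frac{|Q_{j+1}(v)|}{|Q_j(v)|},$$
and the average over $j$ telescopes. If $v,v'\notin X$ are adjacent, then $\phi(v')\in Q_{j+1}(v)$, so $\phi(v)$ comes no later than $\phi(v')$. By symmetry they are equal. ∎

The next lemma gives a local condition for being nearly shallow. It is essential that the loss does not depend on $s$.

**Lemma 17.** *Let the vertices of an ordered graph $G$ be partitioned into groups of size at most $s$, so that every $\mathrm{WR}^G_{2\rho}(v)$ meets at most $t$ groups. For any weights $w\ge0$, some $(t,s)$-shallow set omits weight at most $(t^2/\rho)\,w(V(G))$.*

*Proof.* We use induction on $t$. If $t=0$, the graph is empty.

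Let $m(y)$ be the least vertex within distance $\rho$ of $y$. For $0\le j\le\rho$, let $Q_j(v)$ be the set of groups that contain some $m(y)$ with $\operatorname{dist}(v,y)\le j$. For such $y$, shortest paths from $v$ to $y$ and from $y$ to $m(y)$ stay within distance $\rho$ of $y$. Thus $m(y)\in\mathrm{WR}^G_{2\rho}(v)$, and $|Q_\rho(v)|\le t$.

Lemma 16 gives a set $X$ with $w(X)\le(\ln t)\,w(V(G))/\rho$. It also gives, for each component $Z$ of $G-X$, a group $\phi(Z)$ that meets $\mathrm{WR}^G_{2\rho}(v)$ for every $v\in Z$.

In $G[Z\setminus\phi(Z)]$, each set $\mathrm{WR}_{2\rho}(v)$ therefore meets at most $t-1$ groups. Induction gives a $(t-1,s)$-shallow set $Y_Z$ in this graph. The union of the sets $Y_Z\cup(Z\cap\phi(Z))$ is $(t,s)$-shallow. It omits at most a fraction $(\ln t+(t-1)^2)/\rho\le t^2/\rho$ of the weight. ∎

We can now construct the labeling problem.

**Lemma 18.** *Let $\mathcal G$ have bounded expansion, $t\ge1$ and $\delta\in(0,1)$. There is $\beta>0$ such that for all large $N$ there is $s$ with the following property. For every $G\in\mathcal G$ and weighting $w$, there is a $(\beta N^t,1-\delta)$-solvable labeling problem on $G$, with at most $2^N$ labels per vertex, such that*
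$$\operatorname{val}(w)\le\max\{w(Y):Y\text{ is }(t,s)\text{-shallow}\}+3\delta.$$

*Proof.* Put $\rho=\lceil t^2/\delta\rceil$, and take $\mu$ and the order from Fact A with $r=4\rho$. Set
$$L=\Big\lfloor\frac N{2\mu}\Big\rfloor,\quad D=\Big\lfloor\frac{\delta L}\mu\Big\rfloor,\quad K=\frac1{2\mu}\Big(\frac D{2\mu}\Big)^t,\quad h=\Big\lceil\frac{\ln(\mu K)}\delta\Big\rceil,\quad s=(L+\mu)^{h+1}.$$
These numbers do not depend on $G$ or $w$. For large $N$ we have $K\ge\beta N^t$ with a constant $\beta>0$, and $\log s=O(\log^2N)$.

Let $R(v)=\mathrm{WR}^G_{4\rho}(v)$. Write $v\to u$ if $u\in R(v)\setminus\{v\}$, and let $H$ be the graph formed by these pairs. Every vertex set $U$ spans at most $\mu|U|$ edges of $H$.

*Buckets.* The set $I(u)=\{v:v\to u\}$ may be too large for a label to name its members, so we partition it into buckets. Let $\theta_u=w(I(u))/L$. Each vertex heavier than $\theta_u$ forms its own bucket. Add the others one by one to a current bucket, and close it as soon as its weight exceeds $\theta_u$.

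This creates at most $L$ buckets, and each non-singleton bucket weighs at most $2\theta_u$. Note that $\sum_u\theta_u\le\mu/L$.

Let $H_0\subseteq H$ consist of the pairs $v\to u$ for which $\{v\}$ is a bucket of $u$. Its maximum degree is at most $L+\mu$, so its balls of radius $h$ have at most $s$ vertices.

*Labels.* A *record* for $u$ consists of:

- a level $\ell(u)\in[t]$;
- a set $F(u)$ of at most $D$ buckets of $u$;
- a center $\phi(u)$, which is either a vertex within $H_0$-distance $h$ of $u$ or the symbol $*$.

A label of $v$ lists a record for every $u\in R(v)$, subject to two conditions:

1. $\phi(v)\ne*$.
2. If $v\to u$ and $\ell(v)=\ell(u)$, then the bucket of $u$ containing $v$ belongs to $F(u)$. If in addition this bucket is $\{v\}$ and $\phi(u)\ne*$, then $\phi(v)=\phi(u)$.

On an edge $vv'$ of $G$, two labels are allowed if they list the same records on $R(v)\cap R(v')$. For large $N$, the number of labels per vertex is at most
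$$\big(t\,2^L(s+1)\big)^\mu\le2^{N/2+O(\log^2N)}\le2^N.$$

*Small sets are solvable.* Let $|S|\le K$ and $U_1=\bigcup_{v\in S}R(v)$. We assign levels by degree peeling, as in Barenboim and Elkin [1]. Let $U_{i+1}$ be the set of vertices of degree greater than $D$ in $H[U_i]$. Then $|U_{i+1}|\le(2\mu/D)|U_i|$, so
$$|U_{t+1}|\le\mu K(2\mu/D)^t<1.$$
Give level $i$ to $U_i\setminus U_{i+1}$. Each $u\in U_1$ has at most $D$ neighbors in $H$ on its own level. Let $F(u)$ consist of the buckets of $u$ that contain such a neighbor.

Apply Lemma 16 to $H_0[U_1]$, with $Q_j(u)$ the ball of radius $j$ around $u$. This supplies centers, and we set $\phi=*$ on the exceptional set. A vertex is exceptional with probability at most $\ln(\mu K)/h\le\delta$. Every non-exceptional $v\in S$ now copies the records of $R(v)$, and these labels form a partial solution.

*Domains are nearly shallow.* Consider a partial solution with domain $Y_0$. For $u\in Y_0$, let $\ell(u),F(u),\phi(u)$ refer to the record for $u$ in its own label. Let $X$ be the union of the non-singleton buckets in the sets $F(u)$, $u\in Y_0$. Then
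$$w(X)\le\sum_u2D\theta_u\le2\delta.$$
Put $G'=G[Y_0\setminus X]$, and group its vertices by the pair $(\ell,\phi)$. Each group lies in an $H_0$-ball of radius $h$, so it has at most $s$ vertices.

Suppose $u<v$ both lie in some $\mathrm{WR}^{G'}_{2\rho}(y)$ and have the same level. Joining their paths to $y$ gives a $v$–$u$ path in $G'$ of length at most $4\rho$ whose least vertex is $u$. Every vertex on this path is labeled and lists a record for $u$, and consecutive vertices agree on it. So $v\to u$, and the label of $v$ lists the true record of $u$.

By condition 2, the bucket containing $v$ lies in $F(u)$. It is a singleton because $v\notin X$, and $\phi(u)\ne*$ by condition 1. Hence $\phi(u)=\phi(v)$.

Thus every $\mathrm{WR}^{G'}_{2\rho}(y)$ meets at most one group per level. Lemma 17 gives a $(t,s)$-shallow set of weight at least $w(Y_0)-3\delta$. ∎

To finish the proof of Theorem 7, note that $\eta=\eta_t(\mathcal G)$ is finite, since the graphs in $\mathcal G$ have bounded chromatic number. Take $\gamma=\delta$ in Lemma 15, $N=\lfloor d/q\rfloor$, and $s$ from Lemma 18.

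Since $\sup_G\eta_{t,s}(G)\ge\eta$, Observation 13 gives $G\in\mathcal G$ and a weighting under which every $(t,s)$-shallow set weighs at most $1/\eta+\delta$. Lemmas 18 and 15 yield
$$\operatorname{gap}_{\mathcal G}(d,\delta\beta N^{t+1})\ge\frac{1-\delta}{1/\eta+5\delta}.$$
For small $\delta$, the right side exceeds $\eta-\epsilon$. This proves part 2. The limit formula follows from both parts with $t=\lfloor\kappa\rfloor$. ∎

#### 4.1.4 Proof of Corollary 8

Both classes have bounded expansion, so it suffices to compute $\eta_t$. Any $t$ levels of the closure of a tree induce treedepth at most $t$, which gives $\eta_t(\mathcal S_T)\le\max\{1,T/t\}$. In a forest, deleting the levels in one residue class modulo $t+1$ leaves treedepth at most $t$, which gives $\eta_t\le1+1/t$.

For the lower bounds, let $B$ be the complete $M$-ary tree with $T$ levels, and let $\pi$ be a uniformly random root-leaf path. Let $Y$ be $(t,s)$-shallow either in the closure of $B$ or, when $T=t+1$, in $B$ itself. We claim that
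$$\Pr[\,|\pi\cap Y|>t\,]\le Ts/M.$$

We use induction on $T$; the cases $t=0$ and $T=1$ are trivial. If the root is not in $Y$, apply induction to the child subtrees in the first setting. In the second setting the event is then impossible.

If the root is in $Y$, then on the event in question $\pi\cap Y$ lies in the component of the root. Removing at most $s$ vertices makes this component $(t-1,s)$-shallow. With probability at least $1-s/M$, the path enters a child subtree containing none of them, and induction applies there with $t-1$. This proves the claim.

Under the weighting $w(v)=\Pr[v\in\pi]/T$ we get $w(Y)\le t/T+Ts/M$. Let $M\to\infty$ and use Observation 13. ∎

#### 4.1.5 Proof of Theorem 9

If $\mathcal G$ is fragile, the first part of Theorem 7 with $s=1$ shows that polynomially sparse cuts suffice.

Conversely, suppose that they suffice and that $\mathcal G$ has bounded expansion. If $C$ is the exponent for $\epsilon$, the second part of Theorem 7 gives $\eta_t(\mathcal G)\le1+\epsilon$ for all $t\ge C$. So $\mathcal G$ is fragile.

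It remains to exclude classes without bounded expansion. We use the density theorem for nowhere dense classes.

**Fact B** (Nešetřil and Ossona de Mendez [11, 12]). *If no $\mathcal G_r$ contains all graphs, then for all $r$ and $\nu>0$, the $n$-vertex graphs in $\mathcal G_r$ have $O(n^{1+\nu})$ edges.*

**Lemma 19.** *If $\mathcal G$ does not have bounded expansion, then polynomially sparse cuts do not suffice on $\mathcal G$.*

*Proof.* We first find $r$ such that, for every $C\ge1$ and all large $N$, some $H\in\mathcal G_r$ has these two properties:

- $|E(H)|\ge6N|V(H)|>0$;
- every subgraph with at most $2N^C$ vertices has an orientation with out-degrees at most $N/8$.

If some $\mathcal G_r$ contains all graphs, take $H$ of large average degree and girth greater than $2N^C$. Otherwise choose $r$ so that $\mathcal G_r$ has unbounded average degree. By Fact B with $\nu=1/(2C)$, its members with at most $2N^C$ vertices are $O(\sqrt N)$-degenerate, which gives the orientations.

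Give each edge $e$ of $H$ an independent uniform color $\chi(e)\in[N]$. Say that a choice of sets $F_u\subseteq[N]$ with $|F_u|\le N/8$ *serves* $e=uv$ if $\chi(e)\in F_u\cup F_v$. A fixed choice serves each edge with probability at most $1/4$. By Hoeffding's inequality, it serves more than half of the edges with probability at most $e^{-|E(H)|/8}$. There are at most $2^{N|V(H)|}$ choices, so we can fix a coloring for which no choice serves more than half.

Let $G\in\mathcal G$ be the subdivision of $H$, with a path $\pi_e$ for each edge $e$. We define a labeling problem on $G$. A label of $u\in V(H)$ is a set $F_u$, and a label of an interior vertex of $\pi_e$ is an end of $e$. The constraints are:

- an unsubdivided edge must be served;
- consecutive interior vertices must have the same label;
- an interior vertex of $\pi_e$ that is adjacent to $u$ and labeled $u$ requires $\chi(e)\in F_u$.

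This problem is $(N^C,1)$-solvable. Indeed, $N^C$ vertices of $G$ involve at most $2N^C$ vertices of $H$. Orient the subgraph they induce, let $F_u$ contain the colors of the edges leaving $u$, and label interior vertices by the tail of their edge.

On the other hand, if $\pi_e$ lies in the domain of a partial solution, then $e$ is served. So every domain misses a vertex on at least half of the paths. Let $w(v)$ be proportional to the number of paths containing $v$. Then $\operatorname{val}(w)\le1-2\gamma$, where $\gamma=1/(4r+4)$.

Lemma 15 gives $\operatorname{gap}_{\mathcal G}(qN,\gamma N^{C+1})\ge1/(1-\gamma)$. Here $\gamma$ does not depend on $C$, and $\gamma N^{C+1}\ge(qN)^C$ for large $N$. ∎

The last statement of Theorem 9 follows from Lemma 15 and the next lemma. Its proof is a weighted version of the classical argument that derives paradoxical decompositions from Hall's theorem.

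**Lemma 20.** *Let $\mathcal G$ have maximum degree at most $\Delta$ and not be fragile. There are $\gamma>0$ and $N\ge1/\gamma$ such that, for every $K$, some $G\in\mathcal G$ has a $(K,1)$-solvable labeling problem with at most $2^N$ labels per vertex and a weighting with $\operatorname{val}\le1-2\gamma$.*

*Proof.* There is an integer $M\ge1$ such that, with $\epsilon=1/M$, the following holds. For every $K$, some $G\in\mathcal G$ has a weighting $w$ with
$$w(\Gamma[T])>(1+\epsilon)w(T)\qquad\text{whenever }1\le|T|\le K.\tag{5}$$
Otherwise, for each $M$ and a suitable $K$, we could in any weighted member of $\mathcal G$ repeatedly select a set $T$ violating (5) and delete $\Gamma[T]$. The selected sets would form a $(1,K)$-shallow set of weight at least $1/(1+\epsilon)$, and $\mathcal G$ would be fragile.

A label of $v$ lists numbers $f(u,v),f(v,u)\in[0,1]$ for $u\in\Gamma[v]$. They must be multiples of $\epsilon/(2\Delta+2)$ and satisfy
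$$\sum_uf(v,u)\le1+\epsilon/2,\qquad\sum_uw(u)f(u,v)\ge(1+\epsilon)w(v).$$
Adjacent vertices must agree on the numbers they share. The number of labels is bounded independently of $K$.

Let $|S|\le K$. By (5) and the supply-demand theorem, the vertices can distribute their weights within their closed neighborhoods so that each $v\in S$ receives $(1+\epsilon)w(v)$. Let $f(u,v)$ be the fraction of its weight that $u$ sends to $v$, rounded up. This labels all of $S$.

Now let a partial solution omit the set $X$, and put $T=V(G)\setminus\Gamma[X]$. Summing the second inequality over $v\in T$ and using the first gives $(1+\epsilon)w(T)\le1+\epsilon/2$. Hence $w(\Gamma[X])\ge\epsilon/4$. Under the weighting proportional to $u\mapsto w(\Gamma[u])$, the set $X$ therefore weighs at least $\epsilon/(4\Delta+4)$. Take $\gamma=\epsilon/(8\Delta+8)$. ∎

### 4.2 Proofs for covering problems

#### 4.2.1 Proof of the first part of Theorem 11

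We eliminate the variables with very small values and then complement the rest.

A fragile class has bounded average degree. Indeed, with $\epsilon=1/4$ in Definition 3, at least half of the edges survive in expectation in a graph of bounded treedepth. So the variables can be ordered such that each shares a row with at most $g=g(\mathcal G,d)$ earlier variables. Rows then have at most $g+1$ non-zeros. Also, each variable is the last element of at most $2^g$ sets contained in row supports.

Put $M=(g+1)2^g$, $h=\lceil4M/\epsilon\rceil$, and $\delta_i=2^{-i}/(g+1)$ for $i\in[h]$. By Theorem 7, choose $k'\ge g+1$ such that $z^{k'}\le(1+\delta_h)z^I$ for all packing programs of type $(\mathcal G,d)$. Let $k=(M+1)k'$ and $x\in P^k$.

For each $j$, the numbers $\delta_i\le x_j$ sum to at most $2x_j$. By averaging, some $\delta=\delta_i$ satisfies
$$2M\delta\,c(U)\le\epsilon\,c^Tx,\qquad\text{where }U=\{j:x_j\ge\delta\},\quad c(U)=\sum_{j\in U}c_j.\tag{6}$$
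Let $P'\subseteq\{0,1\}^U$ be the feasible set with the other variables fixed to zero. Put $y^*_j=\min\{1,x_j+M\delta\}$ for $j\in U$. We claim that $y^*$ lies in the $k'$-sparse closure of $P'$.

Fix $J\subseteq U$ with $|J|\le k'$. Call $T\subseteq J$ *critical* if it lies in the support of a row that is violated by the indicator vector of $U\setminus T$. Fix one such row for each critical set.

The empty set is not critical. If it were, the variables of its row outside $U$ would sum to at least 1 on $P$, and $x$ would violate this sparse cut. In particular $\mathbf 1\in P'$.

The set $J$ and the chosen rows involve at most $k$ variables, so some random $y\in P$ has mean $x$ on all of them. If $y$ vanishes on a critical set $T$, then a variable of its row outside $U$ equals 1. This has probability at most $(g+1)\delta$. Whenever $y$ vanishes on a critical set, raise the last variable of that set to 1.

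The resulting vector on $J$ vanishes on no critical set, so extending it by ones on $U\setminus J$ gives a point of $P'$. Its mean on $J$ is at most $y^*$, and $P'$ is up-closed in the cube. Since the rows have at most $k'$ non-zeros, the claim follows.

The substitution $y\mapsto\mathbf 1-y$ turns $P'$ into a packing set of type $(\mathcal G,d)$ with optimum at most $c(U)$. By the choice of $k'$ and (6),
$$z^I\le\min_{y\in P'}c^Ty\le c^Ty^*+\delta_h\,c(U)\le c^Tx+2M\delta\,c(U)\le(1+\epsilon)c^Tx.\qquad∎$$

#### 4.2.2 Proof of the second part of Theorem 11

*Sufficiency.* Let $\mathcal G$ be fragile with maximum degree $\Delta$, and draw $X$ as in Definition 3. A graph of treedepth at most $t$ has no path on $2^t$ vertices, so the components of $G-X$ have bounded size. Call these components and the sets $\Gamma[v]$, $v\in X$, *pieces*. Every row is supported in a piece, and each block lies in at most $1+(\Delta+1)\epsilon$ pieces in expectation.

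Let $k=O_{\mathcal G,\epsilon}(d)$ bound the number of variables in a piece, and let $x\in P^k$. For each piece, some point of $P$ costs no more than $x$ on that piece. Following [7], restrict these points to their pieces and take the coordinatewise maximum. The result is feasible, so $z^I\le(1+(\Delta+1)\epsilon)c^Tx$.

*Necessity of bounded degree.* A class of unbounded degree contains all stars. Let $d\ge8$ be divisible by 4. The center has variables $y\in\{0,1\}^d$ of cost 1. For each $T\subseteq[d]$ of size $d/4$, add a leaf with one binary variable $\xi_T$ of cost $d$ and the row
$$\xi_T+\sum_{j\in T}y_j\ge1.$$
Then $z^I\ge3d/4$.

Given fewer than $2^{d/4-1}$ sets $T$, a union bound gives a 2-coloring of $[d]$ in which none of them is monochromatic. Either color class then satisfies their rows with $\xi_T=0$, and the remaining leaf variables can be set to 1. Averaging these two points shows that $(y,\xi)=(\frac12\mathbf 1,0)$ lies in $P^k$ for $k<2^{d/4-1}$. For these $k$, we get $z^I\ge\frac32z^k$.

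*Necessity of fragility.* Suppose $\mathcal G$ has bounded degree and is not fragile. Complement all variables in the programs given by Lemmas 20 and 15. The rows become $\sum_{j\in F}y_j\ge1$, and supports are unchanged. For every $k$, we obtain a covering program of fixed block size with $z^I\ge(q-1+\gamma)N$ and $z^k\le(q-1)N$. ∎

### 4.3 Proof of Theorem 12

If all components have at most $s$ vertices, then $P^I$ is a product of polyhedra on at most $sd$ variables each, and $P^{sd}=P^I$.

Otherwise, for each $d\ge3$, the class contains a connected graph with $2^{d-2}$ vertices. We adapt the last construction of [7]. Identify the vertices with the pairs of complementary vectors in $\{0,1\}^{d-1}$. Block $v$ has variables $y^v\in\{0,1\}^{d-1}$ and $\xi_v\in\{0,1\}$. Impose $y^u=y^v$ on every edge. For each vector $\omega$ outside the pair $v$, impose
$$\xi_v\le\sum_{i:\,\omega_i=0}y^v_i+\sum_{i:\,\omega_i=1}(1-y^v_i).$$
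Maximize $\sum_v\xi_v$. All the $y^v$ coincide, and $\xi_v=1$ forces them into the pair $v$. Hence $z^I=1$.

The point with all $y^v_i=1/2$ and all $\xi_v=1/k$ lies in $P^{LP}$. Given a support of size at most $k$, select at most one vertex, choosing each $v$ whose variable $\xi_v$ is in the support with probability $1/k$. Set $\xi_v=1$ for the selected vertex only, and let the common vector $y$ be a uniformly random member of its pair. If no vertex is selected, let $y$ be uniformly random. This feasible point has the required mean on the support. So $z^k\ge2^{d-2}/k$, which is unbounded for $k=d^C$. ∎
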